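# ON QUASIDIFFERENTIABLE OPTIMIZATION WITHOUT CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convexity hypotheses are removed from Craven's Fritz John theorem for Lipschitz, directionally differentiable problems constrained by a cone with interior. A Lagrangian is shown to be stationary in the sense of Michel and Penot if the domain lies in a weakly compactly generated space, or if the range is an Asplund space. The constraint function need not be compactly Lipschitzian. Kuhn Tucker conditions follow under Craven's constraint qualification, and finitely many equality constraints may be added to the Fritz John theorem when the set constraint is convex. For a given cone in a Banach space, a weaker, averaged rule with arbitrarily small norm error holds on every domain if and only if no bounded sequence is an $\ell^1$-sequence for the order-unit seminorm. For the positive cone of $C(I)$, the exact rule holds on every domain if and only if the compact space $I$ is scattered.

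2020 *Mathematics subject classification*: 90C30, 49J52, 46B22.

## 1. Introduction and preliminaries

Let $X$ and $Y$ be real normed spaces, $S\subset Y$ a closed convex cone, and $\Delta\subset X$. This paper concerns the problem

$$\operatorname*{Minimize}_{x\in X} f(x)\quad\text{subject to}\quad -g(x)\in S,\ x\in\Delta. \tag{1}$$

Throughout, $f\colon X\to\mathbf R$ and $g\colon X\to Y$ are Lipschitz near a feasible point $a$. Dual spaces $X',Y'$ carry their weak\* topologies, and $S^*$ is the dual cone of $S$. Directional derivatives $g'(a;v)$ are one-sided limits in norm. The *tangent cone* $V$ consists of the limits of sequences $v_k$ such that $a+t_kv_k\in\Delta$ for some $t_k\downarrow0$.

Craven [5, Theorem 1] assumed that $S$ has interior, that $V$ and $f'(a;\cdot)$ are convex, and that $g'(a;\cdot)$ is $S$-convex. He showed that a local minimum at $a$ then implies

$$(\tau f+\lambda g)'(a;\cdot)\geqslant\langle\sigma,\cdot\rangle,\qquad\langle\lambda,g(a)\rangle=0, \tag{2}$$

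for some nonzero $(\tau,\lambda)\in\mathbf R_+\times S^*$ and some $\sigma\in V^*$.

Two definitions allow a version of (2) to be stated without convexity. The *Michel–Penot derivative* [12] of a real function $\phi$, Lipschitz near $a$, is

$$\phi^\diamond(a;d)=\sup_{v\in X}\limsup_{t\downarrow0}t^{-1}[\phi(a+tv+td)-\phi(a+tv)]. \tag{3}$$

It is continuous and sublinear in $d$, and does not exceed Clarke's derivative $\phi^\circ(a;d)$ [4]. If $\phi'(a;\cdot)$ exists, then (3) equals $\sup_v[\phi'(a;v+d)-\phi'(a;v)]$, which is $\phi'(a;d)$ when $\phi'(a;\cdot)$ is convex. The *kernel* of $V$ is

$$W=\{d\in X: V+d\subset V\}. \tag{4}$$

This convex subcone of $V$ contains Clarke's tangent cone, and equals $V$ when $V$ is convex.

For finite-dimensional $Y$ and closed convex $\Delta$, Ioffe [9] proved a multiplier rule in terms of (3). For infinite-dimensional $Y$, the difficulty is that stationarity of the Lagrangian can be lost in a weak\* limit of multipliers. The usual remedy is to require $g$ to be compactly, or strictly, Lipschitzian, as in El Abdouni and Thibault [6] and Glover and Craven [8]. Such a hypothesis is still imposed by Mao and Ye [11, Theorem 3.8], along with directional differentiability. Without it, there are rules involving coderivatives or nearby points; see Mordukhovich and Nghia [13]. The nonconvex subdifferentials used in much of this work are in general not comparable with (3).

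Theorems 1 to 3 below give exact multipliers under any one of the following hypotheses.

**(H1)** $X$ is a linear subspace of a weakly compactly generated Banach space. This includes all separable spaces and all reflexive spaces.

**(H2)** The completion of $Y$ is an Asplund space.

**(H3)** For each $d$, the function $(\tau,\lambda)\mapsto(\tau f+\lambda g)^\diamond(a;d)$ is upper semicontinuous on bounded subsets of $\mathbf R_+\times S^*$.

The new cases are (H1) and (H2), which ask nothing more of the functions. Hypothesis (H3) covers the classical cases. It holds under Craven's convexity assumptions, since the function is then linear and continuous. It also holds if $g$ is compactly Lipschitzian, since the quotients $t^{-1}[g(x+td)-g(x)]$ then approach a compact set as $x\to a$ and $t\downarrow0$.

Some such hypothesis is needed. Theorems 4 and 5 identify the cones with interior in a Banach space for which an averaged, approximate rule holds on every $X$. For all other such cones, the exact rule fails as well.

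Write $Z=\mathbf R\times Y$, with the maximum norm, and let $P=\mathbf R_+\times S$ and $F=(f,g)$. For $p=(\tau,\lambda)\in Z'$, put $L_p=\tau f+\lambda g$. When $S$ has interior, fix $e\in\operatorname{int}S$ and set

$$B=\{p\in P^*:\tau+\langle\lambda,e\rangle=1\},\qquad\Lambda=\{p\in B:\langle\lambda,g(a)\rangle=0\}. \tag{5}$$

Both sets are nonempty, convex, norm-bounded and compact.

In the next three lemmas, $Q\subset Z'$ is any nonempty norm-bounded compact set, $W\subset X$ is any convex cone containing $0$, and $\Psi\colon X\to Z$ has Lipschitz constant $\kappa>0$. Fix $K\geqslant1$ with $\kappa\|p\|\leqslant K$ on $Q$, and define

$$q(p,d)=\sup_{v\in X,\ t>0}t^{-1}\langle p,\Psi(v+td)-\Psi(v)\rangle. \tag{6}$$

The pairing is jointly continuous on $Q\times Z$, so $q$ is lower semicontinuous on $Q\times X$. Also $q(p,\cdot)$ is sublinear and $K$-Lipschitz for $p\in Q$, and

$$|q(p,d)-q(p',d)|\leqslant\kappa\|p-p'\|\,\|d\|. \tag{7}$$

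A closed set $A\subset Q$ will be said to have *local descent* if every nonempty closed $R\subset A$ has a nonempty relatively open subset on which $q(\cdot,d)\leqslant-1$, for a single $d\in W$.

**LEMMA 1.** *Let $A\subset Q$ be closed, and suppose that each $p\in A$ admits $d\in W$ with $q(p,d)<0$. If* (H1) *or* (H2) *holds, then $A$ has local descent.*

PROOF. Fix a nonempty closed $R\subset A$. Open sets will be relative to $R$.

Assume (H2). The sets

$$R_n=\{p\in R:(\exists d\in W)\ \|d\|\leqslant n,\ q(p,d)\leqslant-2\}$$

cover $R$. By Baire's theorem, some $R_n$ is dense in a nonempty open set $O$. In the dual of an Asplund space, every nonempty bounded set has nonempty relatively weak\* open subsets of arbitrarily small norm diameter [14]. Choose such a subset of $O$, of diameter less than $1/(\kappa n)$. It meets $R_n$, and (7) gives the result.

Assume (H1). There is a weakly compact convex symmetric set $D$ whose span is dense in a Banach space containing $X$. The sets

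$$W_n=\{d\in W:\operatorname{dist}(d,nD)<1/(8K)\}$$

cover $W$. By Baire's theorem, for some $n$ the set

$$R'=\{p\in R:(\exists d\in W_n)\ q(p,d)\leqslant-1\}$$

is dense in a nonempty open set $O_0$.

Suppose that $R$ has no open subset of the required kind. Then $\{p\in R:q(p,u)>-\frac14\}$ is open and dense for each $u\in W$. If $C\subset W$ is compact, a finite $1/(4K)$-net of $C$ therefore gives a dense open set on which $q(p,u)>-\frac12$ for all $u\in C$.

We construct $d_j\in W_n$ and nonempty open sets $O_j\subset O_{j-1}$ such that

$$q\Big(p,\ u-\sum_{k<i\leqslant j}\alpha_id_i\Big)>-\tfrac12+\sum_{k<i\leqslant j}\alpha_i \tag{8}$$

whenever $p\in O_j$, $1\leqslant k\leqslant j$, $u\in\operatorname{co}\{d_1,\dots,d_k\}$ and $\alpha_i\in[0,1]$.

At step $j$, choose $p_j\in O_{j-1}\cap R'$, and $d_j\in W_n$ with $q(p_j,d_j)\leqslant-1$. Sublinearity gives $q(p_j,x-\alpha d_j)\geqslant q(p_j,x)+\alpha$ for all $x$ and all $\alpha\geqslant0$. Hence the cases $k<j$ of (8) hold at $p_j$, by the preceding step. Since $q$ is lower semicontinuous and the parameters range over compact sets, these cases hold on an open neighbourhood of $p_j$ in $O_{j-1}$. Intersect this neighbourhood with the dense open set belonging to $C=\operatorname{co}\{d_1,\dots,d_j\}$. This secures the case $k=j$, and defines $O_j$.

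Taking $\sum\alpha_i=1$ in (8) shows that $\operatorname{co}\{d_i:i\leqslant k\}$ and $\operatorname{co}\{d_i:i>k\}$ are at distance at least $1/(2K)$. Choose $c_i\in nD$ within $1/(8K)$ of $d_i$. Then $\operatorname{co}\{c_i:i\leqslant k\}$ and $\operatorname{co}\{c_i:i>k\}$ are at distance at least $1/(4K)$, for every $k$.

This contradicts weak compactness, as in James's criterion [10]. Indeed, by Mazur's theorem, a weak cluster point of $(c_i)$ lies in the norm closure of the second hull for every $k$, while its distance from the first hull tends to zero. ∎

A *correction* will mean a finite sum $w(p)=\sum_i\phi_i(p)d_i$, with $d_i\in W$ and $\phi_i\colon Q\to[0,1]$ continuous. For a norm-continuous map $s\colon Q\to X$, denote by $[s]$ the continuous function $p\mapsto\langle p,\Psi(s(p))\rangle$.

**LEMMA 2.** *Let the closed set $A\subset Q$ have local descent. For each continuous $s\colon Q\to X$ and each $\varepsilon>0$, there is a correction $w$ such that*

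$$[s+w]<0\ \text{ on }A,\qquad[s+w]<[s]+\varepsilon\ \text{ on }Q. \tag{9}$$

PROOF. Call a closed subset of $Q$ *removable* if it satisfies this conclusion for all $s$ and $\varepsilon$. Closed subsets of removable sets are removable.

(i) For $d\in W$, the set $A_d=\{p\in Q:q(p,d)\leqslant-1\}$ is removable. Take $r>\max(0,\max_Q[s])$. The open set

$$N=\Big\{p\in Q:\max_{0\leqslant t\leqslant r}\langle p,\Psi(s(p)+td)\rangle<[s](p)+\varepsilon\Big\}$$

contains $A_d$. Choose a continuous $\phi\colon Q\to[0,1]$, equal to $1$ on $A_d$ and to $0$ outside $N$. Then $w=\phi\,rd$ satisfies the second inequality of (9), and $[s+w]\leqslant[s]-r<0$ on $A_d$.

(ii) Let $A_0$ be removable and $A_1$ closed, and let every compact subset of $A_1\setminus A_0$ be removable. Then $A_1$ is removable. To see this, take a correction $w_0$ for $A_0$, $s$ and $\varepsilon/2$. Choose $0<\delta<\varepsilon/2$ such that $[s+w_0]<-\delta$ on $A_0$. The compact set

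$$A_2=\{p\in A_1:[s+w_0](p)\geqslant-\delta\}$$

misses $A_0$. Take a correction $w_1$ for $A_2$, $s+w_0$ and $\delta$. Then $w_0+w_1$ satisfies (9) for $A_1$. In particular, finite unions of removable sets are removable.

(iii) Let $G$ be the set of points of $A$ having a removable closed neighbourhood in $A$. It is relatively open, and its compact subsets are removable by (ii). Suppose that $R=A\setminus G$ is nonempty. By local descent, some $p\in R$ has a closed neighbourhood $N$ in $A$ such that $N\cap R\subset A_d$ for some $d\in W$. By (i) and (ii), $N$ is removable. Thus $p\in G$, a contradiction. Hence $G=A$, and $A$ is removable. ∎

**LEMMA 3** (Ky Fan [7]). *If $Q$ is convex and $z\colon Q\to Z$ is norm-continuous, then some $\bar p\in Q$ satisfies $\langle p,z(\bar p)\rangle\leqslant\langle\bar p,z(\bar p)\rangle$ for all $p\in Q$.*

This is Fan's minimax inequality for $\langle p-\bar p,z(\bar p)\rangle$, which is continuous in $\bar p$, affine in $p$, and zero on the diagonal. Combining a continuous selection with such an inequality is a familiar method in minimax theory. The role of Lemma 2 is to supply the selection without convexity.

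The last lemma is essentially the first step in the proof of [5, Theorem 1].

**LEMMA 4.** *Let $S$ have interior, let $F'(a;\cdot)$ exist, and let $a$ be a local minimum of* (1)*. Then each $v\in V$ admits $p\in\Lambda$ with $\langle p,F'(a;v)\rangle\geqslant0$.*

PROOF. Suppose this fails for $v$. Since $B$ is compact and $\langle\lambda,g(a)\rangle<0$ on $B\setminus\Lambda$, there is $\beta>0$ such that

$$\max_{p\in B}\big[\langle p,F'(a;v)\rangle+\beta\langle\lambda,g(a)\rangle\big]<0.$$

Take $x_k=a+t_kv_k\in\Delta$ with $t_k\downarrow0$ and $v_k\to v$. The Lipschitz property gives $t_k^{-1}[F(x_k)-F(a)]\to F'(a;v)$. For large $k$ we also have $t_k^{-1}\geqslant\beta$, and therefore

$$\tau[f(x_k)-f(a)]+\langle\lambda,g(x_k)\rangle<0\qquad(p\in B).$$

Thus $x_k$ is feasible and $f(x_k)<f(a)$, a contradiction. ∎

## 2. Lagrangian necessary conditions

In this section $W$ is the kernel (4), and $\Delta$ is arbitrary.

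**THEOREM 1.** *Let $S$ have interior. Let $f$ and $g$ be Lipschitz near $a$, with directional derivatives at $a$ in every direction. Assume one of* (H1), (H2), (H3)*. If $a$ is a local minimum of* (1)*, then there exist $\tau\geqslant0$ and $\lambda\in S^*$, not both zero, and $\sigma\in W^*$, such that*

$$(\tau f+\lambda g)^\diamond(a;\cdot)\geqslant\langle\sigma,\cdot\rangle,\qquad\langle\lambda,g(a)\rangle=0. \tag{10}$$

PROOF. We show that, for any $v_0\in V$ and $\delta>0$, some $p\in\Lambda$ satisfies

$$L_p^\diamond(a;W)\subset\mathbf R_+,\qquad L_p'(a;v_0)\geqslant-\delta. \tag{11}$$

Take $Q=\Lambda$ and $\Psi=F'(a;\cdot)$. This map is Lipschitz and positively homogeneous, so $q(p,d)=L_p^\diamond(a;d)$. Let

$$A=\{p\in\Lambda:\langle p,\Psi(v_0)\rangle\geqslant-\delta\}.$$

If (11) has no solution, then each $p\in A$ admits $d\in W$ with $q(p,d)<0$. Hence $A$ has local descent, by Lemma 1 under (H1) or (H2), and directly under (H3).

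Apply Lemma 2 with $s\equiv v_0$ and $\varepsilon=\delta$. Then $z(p)=\Psi(v_0+w(p))$ satisfies $\langle p,z(p)\rangle<0$ both on $A$ and on $\Lambda\setminus A$. Lemma 3 provides $\bar p$ such that

$$\langle p,\Psi(v_0+w(\bar p))\rangle<0\qquad(p\in\Lambda).$$

Since $v_0+w(\bar p)\in V+W\subset V$, this contradicts Lemma 4. So (11) has a solution $p$.

The function $\Phi=L_p^\diamond(a;\cdot)$ is continuous, sublinear, and nonnegative on $W$. Hence $x\mapsto\inf_{d\in W}\Phi(x+d)$ is sublinear, and lies between $-\Phi(-x)$ and $\Phi(x)$. It is nonpositive on $-W$. The Hahn–Banach theorem gives it a linear minorant $\sigma$. Then $\sigma\leqslant\Phi$ and $\sigma\in W^*$, which proves (10). ∎

Under Craven's convexity assumptions, (H3) holds, $W=V$, and (10) is exactly (2). In general, (10) also implies Clarke's form of the rule, $0\in\partial(\tau f+\lambda g)(a)+N_\Delta(a)$.

The constraint qualification (28) of [5] requires $g(a)+g'(a;V)+S$ to be a neighbourhood of $0$. It implies

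$$(\exists v_0\in V)\quad-g(a)-g'(a;v_0)\in\operatorname{int}S. \tag{12}$$

Although (12) involves only the ordinary directional derivative, it remains sufficient without convexity.

**THEOREM 2.** *Under the hypotheses of Theorem* 1*, a local minimum satisfying* (12) *satisfies* (10) *with $\tau=1$.*

PROOF. Choose $\delta>0$ with $-g(a)-g'(a;v_0)-2\delta e\in S$. Every $p\in\Lambda$ with $\tau=0$ has $L_p'(a;v_0)\leqslant-2\delta$. So a solution of (11) has $\tau>0$, and (10) may be divided by $\tau$. ∎

EXAMPLE 1. Let $X=\Delta=\mathbf R^2$, let $Y$ be the space of convergent sequences with its positive cone, and let $f(x)=x_1$. Define

$$g_k(x)=x_1-(1-1/k)\operatorname{median}\{x_1,-|x_2|/k,|x_2|/k\}\qquad(k\geqslant1).$$

Then $g$ is Lipschitz and positively homogeneous, and $\lim_kg_k(x)=x_1$. For $d=(-1,0)$ we have $g_k^\diamond(0;d)=-1/k$, so (H3) fails.

An element of $S^*$ consists of summable weights $\lambda_k\geqslant0$ and a weight $\lambda_\infty\geqslant0$ on the limit. For nonzero $p\in P^*$,

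$$L_p^\diamond(0;d)\leqslant-\tau-\lambda_\infty-\sum_k\lambda_k/k<0.$$

Thus (10) correctly rejects $a=0$. On the other hand, $\nabla g_k(0,1/k)=(1/k,0)\to0$, and the coordinate functionals converge weak\* to the limit functional. A Fritz John rule that admits joint limits of multipliers and nearby gradients therefore accepts this nonoptimal point.

## 3. Necessary conditions with equality constraints

When $\Delta$ is convex, the interior of $S$ may be empty. It is enough that

$$\{y\in Y:\|y\|\leqslant1\}\subset C+S\quad\text{for some compact }C\subset Y. \tag{13}$$

For cones, this is the compactly epi-Lipschitzian property of Borwein and Strojwas [2]. It holds for the product of a cone with interior and any closed convex cone in a finite-dimensional space. So finitely many equality constraints are allowed, with no assumption of local solvability.

Differentiability can also be relaxed. Call $g$ *directionally compact* at $a$ if, for each $v$, the quotients $t^{-1}[g(a+tv)-g(a)]$ lie in a compact subset of $Y$ for all small $t>0$. This holds if $g'(a;\cdot)$ exists, or if $Y$ has finite dimension.

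**THEOREM 3.** *Let $\Delta$ be convex, and let $S$ satisfy* (13)*. Let $f$ and $g$ be Lipschitz near $a$, with $g$ directionally compact at $a$. Assume one of* (H1), (H2), (H3)*. If $a$ is a local minimum of* (1)*, then* (10) *holds for some nonzero $(\tau,\lambda)\in\mathbf R_+\times S^*$ and some $\sigma\in V^*$.*

PROOF. Put $F_t(v)=t^{-1}[F(a+tv)-F(a)]$, and fix an ultrafilter on $(0,1)$ converging to $0$. Along it, $F_t$ converges pointwise in norm to a Lipschitz map $\Psi$. On each bounded set the $F_t$ have a common Lipschitz constant for small $t$, so the convergence is uniform on compact sets. By (3) and (6), $q(p,d)\leqslant L_p^\diamond(a;d)$.

Let $\nu(p)=\max\{|\langle p,c\rangle|:c\in[-1,1]\times C\}$. This seminorm is weak\* continuous on bounded sets, and (13) gives $\|p\|\leqslant\nu(p)$ on $P^*$. Hence

$$Q=\{p\in P^*:\nu(p)\leqslant1\},\quad\Sigma=\{p\in Q:\nu(p)=1\},\quad A=\{p\in\Sigma:\langle\lambda,g(a)\rangle=0\}$$

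are bounded and compact, and $Q$ is convex. Use the lemmas with the cone $W_0=\mathbf R_+(\Delta-a)$, whose closure is $V$. By the last paragraph of the proof of Theorem 1, it suffices to find $p\in A$ with $L_p^\diamond(a;W_0)\subset\mathbf R_+$.

Suppose there is none. As before, $A$ has local descent, and Lemma 2 gives a correction $w$ with $[w]<0$ on $A$. By compactness there are $\beta,\delta>0$ such that

$$[w](p)+\beta\langle\lambda,g(a)\rangle<-2\delta\qquad(p\in\Sigma).$$

Since $w$ is a finite combination of elements of $W_0$ with coefficients in $[0,1]$, the points $x(p)=a+tw(p)$ all lie in $\Delta$ for small $t$. They also lie in a neighbourhood on which $F$ is Lipschitz and $a$ is optimal. Choose such a $t\leqslant1/\beta$ with $\|F_t-\Psi\|<\delta$ on $w(Q)$. The continuous map

$$z(p)=t^{-1}\big(f(x(p))-f(a)+\delta t,\ g(x(p))\big)=F_t(w(p))+(\delta,t^{-1}g(a))$$

then satisfies $\langle p,z(p)\rangle<0$ on $\Sigma$.

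Take $\bar p$ from Lemma 3. Since $0\in Q$, we have $\langle\bar p,z(\bar p)\rangle\geqslant0$, and so $\nu(\bar p)<1$. Thus $r\bar p\in Q$ for some $r>1$, which forces $\langle\bar p,z(\bar p)\rangle=0$. Consequently $\langle p,z(\bar p)\rangle\leqslant0$ for all $p\in P^*$, and $-z(\bar p)\in P$. So $x(\bar p)$ is feasible and $f(x(\bar p))\leqslant f(a)-\delta t$, a contradiction. ∎

For finite-dimensional $Y$, condition (13), directional compactness and (H2) are automatic. Thus Theorem 3 contains Ioffe's rule [9].

## 4. Necessary conditions on an arbitrary domain

Let $S$ again have interior. Its *order-unit seminorm* is

$$|y|_S=\inf\{r>0:re\pm y\in S\}.$$

A bounded sequence $(y_n)$ is an *$\ell^1$-sequence* for a seminorm $|\cdot|$ if, for some $\theta>0$, all finite sums satisfy

$$\Big|\sum c_ny_n\Big|\geqslant\theta\sum|c_n|. \tag{14}$$

Call $S$ a *Rosenthal cone* if no norm-bounded sequence in $Y$ is an $\ell^1$-sequence for $|\cdot|_S$. This does not depend on $e$. Since $|\cdot|_S$ is continuous, every cone with interior in a Banach space not containing $\ell^1$ is a Rosenthal cone. Such spaces need not be Asplund.

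Two further lemmas are required. The first is a special case of a theorem of Bourgain [3]; see also Talagrand [18].

**LEMMA 5.** *Let $C$ be a bounded convex subset of a Banach space $E$, containing no $\ell^1$-sequence. On any probability space, the $C$-valued simple functions contain no $\ell^1$-sequence of $L^1(E)$.*

The second is a variant of Pták's lemma [16], in which the objects being weighted depend on the weights already chosen. Its proof uses the idea of repeated averages [1].

**LEMMA 6.** *Let $\mathcal T$ be a nonempty family of finite sequences from a set $H$, closed under taking subsequences. Suppose that no infinite sequence has all its initial segments in $\mathcal T$. Let $x$ map the nonempty finite sequences of positive numbers into $H$. Then, for all $m,\varepsilon>0$, there are $t_1,\dots,t_N>0$ with sum $m$ such that the elements $x_j=x(t_1,\dots,t_j)$ satisfy*

$$(x_j)_{j\in J}\in\mathcal T\ \Longrightarrow\ \sum_{j\in J}t_j\leqslant\varepsilon m.$$

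PROOF. Put $\mathcal T_h=\{s:(h,s)\in\mathcal T\}$. Since $\mathcal T$ has no infinite branch, it has an ordinal rank

$$r(\mathcal T)=\sup\{r(\mathcal T_h)+1:(h)\in\mathcal T\}.$$

By induction, the rank of a finite union of such families is the largest of their ranks.

We use induction on $r(\mathcal T)$. In rank $0$, the family contains only the empty sequence, and there is nothing to prove. Otherwise take an integer $n\geqslant2/\varepsilon$, and choose the weights in $n$ successive blocks, each with sum $m/n$. Suppose that the completed blocks consist of $t_1,\dots,t_k$. The family $\{\varnothing\}\cup\bigcup_{i\leqslant k}\mathcal T_{x_i}$ has smaller rank than $\mathcal T$. Obtain the next block by applying the induction hypothesis to this family and to the map $x(t_1,\dots,t_k,\cdot)$, with sum $m/n$ and tolerance $\varepsilon/2$.

Let $(x_j)_{j\in J}\in\mathcal T$ be nonempty, and let $i=\min J$. The block containing $i$ contributes at most $m/n$. The part of the sequence in any later block belongs to $\mathcal T_{x_i}$, and so contributes at most $\varepsilon m/(2n)$. The total is at most $\varepsilon m$. ∎

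**THEOREM 4.** *Let $X$ be any normed space, $\Delta\subset X$, and $S$ a Rosenthal cone with interior. Let $f$ and $g$ be Lipschitz near $a$, with directional derivatives at $a$ in every direction. Let $a$ be a local minimum of* (1)*, and let $W$ be the kernel* (4)*. Then, for each $\varepsilon>0$, there exist $p_1,\dots,p_k\in\Lambda$, weights $\alpha_i\geqslant0$ with sum $1$, and $\sigma\in W^*$, such that*

$$\sum_i\alpha_iL_{p_i}^\diamond(a;\cdot)+\varepsilon\|\cdot\|\geqslant\langle\sigma,\cdot\rangle. \tag{15}$$

PROOF. Suppose this fails for some $\varepsilon\in(0,1)$. Take $\Psi=F'(a;\cdot)$ and $Q=B$, with $\kappa$, $K$ and $q$ as in Section 1. For $z=(r,y)\in Z$, write

$$|z|=\max_{p\in B}|\langle p,z\rangle|=\max(|r|,|y|_S).$$

*Step 1: random descent directions.* Let $E\subset W$ be finite and nonempty, and let $t>0$. We claim that there is a random vector $\xi$, taking finitely many values in $W$, all of norm at most $1$, such that

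$$\mathbf E\,\langle p,\Psi(v+t\xi)-\Psi(v)\rangle\leqslant-\varepsilon t\qquad(v\in E,\ p\in\Lambda). \tag{16}$$

Consider the continuous functions

$$u_d(v,p)=t^{-1}\langle p,\Psi(v+td)-\Psi(v)\rangle\qquad(d\in W,\ \|d\|\leqslant1)$$

on $E\times\Lambda$. If the claim fails, their convex hull misses the open convex set $\{u:\max u<-\varepsilon\}$. Separation gives a probability measure on $E\times\Lambda$ for which every $u_d$ has integral at least $-\varepsilon$.

Let $\alpha_v$ be the mass of $\{v\}\times\Lambda$. When $\alpha_v>0$, let $p_v\in\Lambda$ be the barycentre of the normalized measure on that set. Then

$$\sum_v\alpha_vq(p_v,d)\geqslant\sum_v\alpha_vu_d(v,p_v)\geqslant-\varepsilon\qquad(d\in W,\ \|d\|\leqslant1).$$

So the sublinear function $\sum_v\alpha_vq(p_v,\cdot)+\varepsilon\|\cdot\|$ is nonnegative on $W$. The last paragraph of the proof of Theorem 1 now gives (15), contrary to assumption.

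*Step 2: a random walk.* Fix a probability space carrying mutually independent uniform variables $\omega_j$ and symmetric signs $r_j$. For every finite sequence $t_1,\dots,t_j$ of positive numbers, recursively choose $\xi_j$, a function of $\omega_j$, as in Step 1. Here $t=t_j$, and $E$ is the set of possible values of

$$v_{j-1}=\sum_{i<j}t_i\xi_i.$$

Put $h_j=t_j^{-1}[\Psi(v_j)-\Psi(v_{j-1})]$, so that $\|h_j\|\leqslant\kappa$. We show that, whenever $t_1+\dots+t_N=1$,

$$\mathbf E\,\Big|\sum_{j\leqslant N}t_jr_jh_j\Big|\geqslant\theta:=\frac{\varepsilon^2}{4K}. \tag{17}$$

Let $\eta=\varepsilon/(2K)$. Take further independent variables $\delta_j\in\{0,1\}$ with mean $\eta$, and delete the steps with $\delta_j=1$. This gives

$$\tilde v=\sum_j(1-\delta_j)t_j\xi_j\in W\subset V.$$

By Lemma 4, choose $p\in\Lambda$, depending only on $\tilde v$, with $\langle p,\Psi(\tilde v)\rangle\geqslant0$. Since $\mathbf E\|v_N-\tilde v\|\leqslant\eta$,

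$$\mathbf E\sum_jt_j\langle p,h_j\rangle=\mathbf E\langle p,\Psi(v_N)\rangle\geqslant-K\eta.$$

Condition on all the $\delta_i$, and on the $\xi_i$ with $i\ne j$. When $\delta_j=1$, this fixes both $p$ and $v_{j-1}$, and leaves the law of $\xi_j$ unchanged. Hence (16) gives $\mathbf E[\delta_j\langle p,h_j\rangle]\leqslant-\varepsilon\eta$. Combining these estimates,

$$\mathbf E\,\Big|\sum_jt_j(\eta-\delta_j)h_j\Big|\geqslant\varepsilon\eta-K\eta^2=\theta.$$

The usual symmetrization completes the step. By Jensen's inequality, the left side does not decrease when each $\eta$ is replaced by an independent copy $\delta_j'$ of $\delta_j$. The variables $\delta_j'-\delta_j$ are independent of the $h_i$, and have the same joint law as the $r_j|\delta_j'-\delta_j|$. Restoring the terms with $\delta_j'=\delta_j$ cannot decrease the mean over the signs, again by Jensen's inequality. This proves (17).

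*Step 3: choice of the step lengths.* The space $Z$ has no bounded $\ell^1$-sequence for $|\cdot|$. Otherwise, after passing to a subsequence, the differences of disjoint consecutive pairs would form an $\ell^1$-sequence whose real components tend to zero. A tail of their $Y$ components would then be an $\ell^1$-sequence for $|\cdot|_S$.

Let $H$ be the set of simple random vectors in $Z$ bounded in norm by $\kappa$, with the seminorm $\|x\|_1=\mathbf E|x|$. Apply Lemma 5 to the image in $C(B)$ of the ball of radius $\kappa$ in $Z$. It shows that $H$ contains no $\ell^1$-sequence. Hence Lemma 6 applies to the family $\mathcal T$ of finite sequences in $H$ satisfying

$$\Big\|\sum c_jx_j\Big\|_1\geqslant\frac\theta2\sum|c_j|\quad\text{for all real }c_j.$$

Use the map $x(t_1,\dots,t_j)=r_jh_j$. We obtain $t_1,\dots,t_N$ with sum $1$, such that each subsequence of $(x_j)$ in $\mathcal T$ has weight at most $\theta/(4K)$.

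By (17), there is a linear functional $\phi$ with $|\phi|\leqslant\|\cdot\|_1$ and $\sum t_j\phi(x_j)\geqslant\theta$. Since $\phi(x_j)\leqslant K$, the set $J=\{j:\phi(x_j)\geqslant\theta/2\}$ has weight at least $\theta/(2K)$. By symmetry of the signs,

$$\Big\|\sum_{j\in J}c_jx_j\Big\|_1=\Big\|\sum_{j\in J}|c_j|x_j\Big\|_1\geqslant\frac\theta2\sum_{j\in J}|c_j|.$$

Thus $(x_j)_{j\in J}\in\mathcal T$, a contradiction. ∎

Let $\partial^\diamond L_p(a)$ be the set of linear minorants of $L_p^\diamond(a;\cdot)$. Theorem 4 says that $0$ lies in the *norm* closure of

$$\operatorname{co}\bigcup_{p\in\Lambda}\partial^\diamond L_p(a)-W^*.$$

With the weak\* closure instead, this follows for every cone with interior from Lemma 4 and separation. The next section shows that the distinction is essential.

## 5. Necessity of the hypotheses

**THEOREM 5.** *Let $Y$ be a Banach space, and let $S\subset Y$ be a closed convex cone with interior which is not a Rosenthal cone. Let $X=\Delta=\ell^1(\Gamma)$, where $\Gamma$ has the cardinality of the continuum. Then there are a continuous linear $f$ and a positively homogeneous Lipschitz $g$ such that $0$ is the only feasible point of* (1)*, and the following holds. For any $p_1,\dots,p_k\in B$ and any weights $\alpha_i\geqslant0$ with sum $1$, some unit vector $d$ satisfies*

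$$\sum_i\alpha_iL_{p_i}^\circ(0;d)\leqslant-\tfrac12. \tag{18}$$

*In particular, at this minimum* (10) *has no solution with nonzero multipliers, and* (15) *fails for $\varepsilon<\frac12$.*

PROOF. Let $B_S=\{b\in S^*:\langle b,e\rangle=1\}$, so that $|y|_S=\max_{b\in B_S}|\langle b,y\rangle|$. Take a bounded $\ell^1$-sequence $(y_n)$ for $|\cdot|_S$. In $C(B_S)$ it has no weakly Cauchy subsequence, and hence no pointwise convergent subsequence.

By Rosenthal's dichotomy [17], after passing to a subsequence there are numbers $\alpha<\beta$ with the following property. For any disjoint finite sets of indices, some $b\in B_S$ has $\langle b,y_n\rangle<\alpha$ on the first set and $\langle b,y_n\rangle>\beta$ on the second. Replace $y_n$ by $(2y_n-(\alpha+\beta)e)/(\beta-\alpha)$. The bounded operator $T\colon\ell^1\to Y$, $Tc=\sum c_ny_n$, then satisfies

$$\|c\|\leqslant\max_{b\in B_S}\langle b,Tc\rangle\leqslant M\|c\| \tag{19}$$

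for some $M\geqslant1$.

Put $\eta=1/(48M)$. For $k=0,1,\dots$, choose positive integers $m_k$ and disjoint finite sets $J_k\subset\mathbf N$ such that

$$\sum_km_k^{-1/2}\leqslant\eta,\qquad|J_k|\geqslant2m_k\exp((k+1)/\eta).$$

Identify $\Gamma$ with the set of sequences $\gamma=(\gamma_k)$, where $\gamma_k$ is an $m_k$-element subset of $J_k$. Define vectors of norm at most $2$ in $\ell^1$ by

$$w_{k\gamma}=m_k^{-1}\mathbf 1_{\gamma_k}-|J_k|^{-1}\mathbf 1_{J_k}.$$

For $0<u\leqslant r$, put

$$\phi_k(u,r)=u\max\{0,\,1-|\eta\log(r/u)-k|\},$$

and let $\phi_k(0,r)=0$. These functions are continuous and piecewise smooth, with sum $u$. At most two of them are nonzero at any point. On each smooth piece,

$$\sum_k|\partial_u\phi_k|\leqslant1+2\eta,\qquad\sum_k|\partial_r\phi_k|\leqslant2\eta u/r. \tag{20}$$

Define a positively homogeneous map $G\colon\ell^1(\Gamma)\to\ell^1$ by

$$G(x)=\sum_\gamma\sum_k\phi_k(|x_\gamma|,\|x\|)\,w_{k\gamma}.$$

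Fix $x\neq0$ and $k$. A coefficient $\phi_k(|x_\gamma|,\|x\|)$ is nonzero only if $|x_\gamma|>\|x\|\exp(-(k+1)/\eta)$. Fewer than $\exp((k+1)/\eta)$ indices $\gamma$ satisfy this. The union $U_k$ of their sets $\gamma_k$ therefore fills at most half of $J_k$. For each of these indices, the coordinates of $w_{k\gamma}$ in $U_k$ have sum at least $\frac12$. Summing the coordinates of $G(x)$ over $\bigcup_kU_k$ gives

$$\|G(x)\|\geqslant\tfrac12\|x\|. \tag{21}$$

Let $d_\gamma$ be the unit vector of $\ell^1(\Gamma)$ with index $\gamma$. Integrating (20) along the segment from $x$ to $x+td_\gamma$ gives

$$G(x+td_\gamma)-G(x)=\sum_kc_kw_{k\gamma}+R,\qquad\sum_k|c_k|\leqslant2|t|,\quad\|R\|\leqslant4\eta|t|. \tag{22}$$

Here the first sum is the change in the terms with index $\gamma$, whose coefficients change at total rate at most $1+4\eta\leqslant2$. The terms with $\gamma'\ne\gamma$ change only through the norm $r$ of the moving point. Their coefficients change at total rate at most $2\eta\sum_{\gamma'\ne\gamma}|x_{\gamma'}|/r\leqslant2\eta$, which bounds $R$.

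By (22), $G$ is $5$-Lipschitz on finitely supported vectors. By dominated convergence, $G(x)$ is the limit of its values at finite truncations of $x$. Hence $G$ is $5$-Lipschitz on $X$.

Now define

$$f(x)=-\sum_\gamma x_\gamma,\qquad g(x)=4TG(x)+f(x)e.$$

By (19) and (21), $\max_{b\in B_S}\langle b,g(x)\rangle\geqslant\|x\|$. So $0$ is the only feasible point. By (22), for $b\in B_S$,

$$(bg)^\circ(0;d_\gamma)\leqslant-1+16\eta M+8\sum_k|\langle b,Tw_{k\gamma}\rangle|. \tag{23}$$

If $\gamma_k$ is chosen uniformly at random, then $\langle b,Tw_{k\gamma}\rangle$ is the centred mean of a sample of size $m_k$, drawn without replacement from numbers in $[-M,M]$. Its variance is at most $M^2/m_k$, so its mean absolute value is at most $Mm_k^{-1/2}$. Given a finite nonnegative Radon measure $\rho$ on $B_S$, we can therefore choose each $\gamma_k$ so that

$$\int|\langle b,Tw_{k\gamma}\rangle|\,\rho(db)\leqslant Mm_k^{-1/2}\rho(B_S).$$

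For this $\gamma$, (23) yields

$$\int(bg)^\circ(0;d_\gamma)\,\rho(db)\leqslant(-1+24\eta M)\rho(B_S)=-\tfrac12\rho(B_S).$$

Finally write $p_i=(\tau_i,(1-\tau_i)b_i)$ with $b_i\in B_S$, and let $\rho$ place mass $\alpha_i(1-\tau_i)$ at $b_i$. Since $f(d_\gamma)=-1$, (18) follows. The last assertion holds because $W=X$, so that $\sigma=0$. ∎

In the following corollary, an *admissible problem* is a problem (1), on any normed space $X$, with a local minimum $a$ such that $f$ and $g$ are Lipschitz near $a$ and directionally differentiable at $a$.

**COROLLARY.** *Let $Y$ be a Banach space, and let cones be closed and convex, with interior.*

(a) *The conclusion of Theorem* 4 *holds for all admissible problems with a given cone $S$ if and only if $S$ is a Rosenthal cone.*

(b) *It holds for all admissible problems and all cones in $Y$ if and only if $Y$ contains no isomorphic copy of $\ell^1$.*

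(c) *Let $I$ be a compact Hausdorff space, and let $S$ be the positive cone of $Y=C(I)$. The conclusion of Theorem* 1 *holds for all admissible problems if and only if $I$ is scattered, that is, every nonempty subset of $I$ has an isolated point.*

PROOF. Part (a) combines Theorems 4 and 5.

For (b), it remains to find a cone which is not a Rosenthal cone when $Y$ contains $\ell^1$. Take $e\in Y$ and $b\in Y'$ with $\|e\|=\|b\|=\langle b,e\rangle=1$. The cone $S=\{y:\|y\|\leqslant2\langle b,y\rangle\}$ contains $e$ in its interior. If $re\pm y\in S$, then $2\|y\|\leqslant\|re+y\|+\|re-y\|\leqslant4r$. So $|\cdot|_S$ is an equivalent norm, as required.

For (c), if $I$ is scattered then $C(I)$ is Asplund [14], and Theorem 1 applies. Otherwise $C(I)$ contains $\ell^1$ [15]. With $e=1$, the order-unit seminorm is the supremum norm, and Theorem 5 applies. ∎

These results do not decide whether the exact conclusion (10) holds on every $X$ for every Rosenthal cone.

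The assumptions on the difference quotients of $g$ cannot simply be omitted, even when both (H1) and (H2) hold.

EXAMPLE 2. Let $X=\Delta=\mathbf R$, $Y=\mathbf R\times\ell^2$, and $S=\{(r,y):\|y\|\leqslant r\}$. Let $(e_k)_{k\geqslant0}$ be the usual basis of $\ell^2$. Define an even Lipschitz map $y$ by $y(0)=0$ and $y(2^{-k})=2^{1-k}e_k$, taking it affine between consecutive points $2^{-k}$ and constant on $[1,\infty)$. Put $f(x)=x$ and $g(x)=(x,y(x))$.

Since $\|y(x)\|\geqslant\sqrt2\,|x|$ for $|x|\leqslant1$, the point $0$ is an isolated feasible point. For $\lambda=(r,u)\in S^*$, the slopes of $\langle u,y(\cdot)\rangle$ near $0$ are $\pm(4u_k-2u_{k+1})$, which tend to zero. Hence

$$(\tau f+\lambda g)^\circ(0;-1)=-(\tau+r)<0$$

for every nonzero $(\tau,\lambda)\in P^*$, because $r\geqslant\|u\|$.

This example also contradicts Theorem 3 of [5] as stated. That theorem asserts, for arbitrary locally Lipschitz data, that $\tau f^\circ(a;\cdot)+\int(bg)^\circ(a;\cdot)\,\rho(db)$ is nonnegative on $V$, for some $\tau\geqslant0$ and some nonnegative measure $\rho$ on a base of $S^*$, not both zero. Its proof uses the estimate numbered (36) there uniformly in $b$, and this uniformity fails here. Theorem 1 of [5] does not depend on that estimate.
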